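# Linear time perfect sampling from linear extensions of partial orders of bounded range

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber's bounding chain produces an exactly uniform linear extension of an $n$ element partial order in $O(n^3\ln n)$ expected time. It needs order $n^3$ steps on every partial order, however quickly the underlying Karzanov/Khachiyan chain mixes. We ask whether perfect sampling can profit from fast mixing. The relevant parameter is the range $r$, the largest number of elements incomparable with a single element. Given one linear extension and constant time comparisons, we generate a perfect sample in expected time $O(nr^4\ln^2(2r))$, and any fixed number of consecutive positions of one in expected time independent of $n$. Up to the logarithmic factor, the first bound matches the worst relaxation time of the chain over orders of range at most $r\le\sqrt n$, which we show is $\Theta(nr^4)$. The sampler takes time $n^{1+o(1)}$ whenever the chain mixes in $n^{1+o(1)}$ steps. The method is to run the bounding chain with a single hole. This turns the dependence between distant positions into a coin that can be flipped exactly.

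*Keywords:* MCMC; Perfect simulation; Linear extensions; Bounding chains

## 1. The problem

Let $P=(\preccurlyeq,[n])$ be a partial order. A *linear extension* is a listing $\sigma(1),\dots,\sigma(n)$ of $[n]$ in which $a$ comes before $b$ whenever $a\prec b$. We wish to draw exactly uniformly from the set $\Omega$ of linear extensions. As in [11], the elements are labeled so that the identity is in $\Omega$. A comparison, an arithmetic operation or a uniform random variate costs one step.

The adjacent transposition chain of Karzanov and Khachiyan [15], which we call the KK chain, mixes in $O(n^3\ln n)$ steps. This was proved by Wilson [23], following Bubley and Dyer [4]. Huber [11] obtained perfect samples in expected time of the same order, using a bounding chain and coupling from the past (CFTP) [19], and later reduced the number of random bits needed [14]. Wang [22] recently showed that a sample within total variation distance $\varepsilon$ of uniform costs only $O(n^2\ln(n/\varepsilon))$.

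These are worst case bounds. Section 4 of [11] suggests that a bounding chain can finish early on an order for which the chain mixes quickly. The bounding chain built there cannot do so. It finishes when all of its holes have reached position $n$, and each hole performs a symmetric random walk that ignores the order. The hole starting at position 1 takes $n(n-1)^2$ steps on average. So is there a perfect sampler that runs in nearly linear time whenever the KK chain mixes in nearly linear time?

We show that there is. The *range* of $P$ is the largest number of elements incomparable with any one element. Orders of small range arise when events carry time stamps that are only locally uncertain. They also appear in work on the $\frac13$–$\frac23$ conjecture [1,3]. For orders of range $r\ge1$ we prove the following.

* A perfect sample can be drawn in expected time $O(nr^4\ln^2(2r))$. Given $r$, any $\ell$ consecutive positions can be drawn in expected time $O((\ell+r^2)r^4\ln^2(2r))$ (Theorem 11).
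* The relaxation time of the KK chain is $O(n\min\{n^2,r^4\})$, and this is attained among orders of range at most $r$ (Theorems 2 and 14).
* The mixing time of the KK chain is at least a constant times $nr^2/\ln(2r)$ (Theorem 2). Hence nearly linear mixing forces $r=n^{o(1)}$, and the first result answers the question.
* A sample within distance $\varepsilon$ of uniform costs $O(nr^2\ln^2(n/\varepsilon))$ (Corollary 13).

The closest earlier results are as follows. Huber [12] gave a nearly linear time perfect sampler for a different class, the height two orders with bounded interaction. Dynamic programming over ideals handles range $r$ at a cost exponential in $r$; see [6] for a more general result of this type. The general conversion of Göbel et al. [9] from rapid mixing to perfect sampling multiplies the relaxation time by $\ln|\Omega|$, so for the KK chain its bound is quadratic in $n$ even when $r$ is fixed. Brightwell [3] proved that local probabilities converge in infinite orders of bounded range. We need a quantitative statement of this kind, and show that dependence becomes weak at distance $O(r^2)$.

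## 2. The Karzanov/Khachiyan chain

Let $\tau_i\sigma$ be $\sigma$ with the entries in positions $i$ and $i+1$ exchanged if they are incomparable, and $\sigma$ itself otherwise. A step of the KK chain chooses $i$ uniformly from $[n-1]$ and $c$ uniformly from $\{0,1\}$, and applies $\tau_i^c$.

Write $t_{\rm mix}$ for the number of steps needed to come within total variation distance $1/4$ of uniform from every start. The relaxation time is
$$t_{\rm rel}=\max_f\frac{\operatorname{Var}f}{\mathcal E(f)},\qquad \mathcal E(f)=\frac1{4(n-1)}\sum_{i=1}^{n-1}E(\nabla_if)^2,\tag{1}$$
where $\nabla_if(\sigma)=f(\tau_i\sigma)-f(\sigma)$, $\sigma$ is uniform, and $f$ ranges over nonconstant functions. Every order has $t_{\rm rel}=O(n^3)$ [23], and $t_{\rm mix}\ge(t_{\rm rel}-1)\ln2$ [17].

An *ideal* is a subset that is closed downward. The first $t$ entries of a linear extension form an ideal, and in particular $[t]$ is one. Subsets of $P$ carry the induced order, whose range is no larger than that of $P$.

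**Lemma 1.** *If $I$ and $V$ are ideals of an order of range at most $r$ and $|V|\ge|I|+r$, then $I\subseteq V$.*

**Proof.** Suppose $a\in I\setminus V$. An element of $V\setminus I$ can be neither above nor below $a$, and there are at least $r+1$ such elements. □

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that:*

(a) *every order of range exactly $r\ge1$ has $t_{\rm mix}\ge\gamma nr^2/\ln(2r)$;*

(b) *for all $n\ge2$ and $r\ge1$, some order of range at most $r$ has $t_{\rm rel}\ge\gamma n\min\{n^2,r^4\}$.*

**Proof.** (a) Let $a$ be incomparable with $r$ elements, and set $F=\{x:a\preccurlyeq x\}$ and $d=n-|F|+1$. The latest possible position of $a$ is $d$ and the earliest is $d-r$. A step moves $a$ with probability at most $1/(n-1)$, which proves the claim for bounded $r$. So assume $r$ is large.

Start the chain with $F$ in the last $|F|$ positions. Let $h_s(t)$ be the expected number of elements of $F$ in the first $t$ positions after $s$ steps. If an element of $F$ is adjacent to a comparable element outside $F$, then the element of $F$ comes second. Hence for $1\le t<n$,
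$$h_{s+1}(t)\le h_s(t)+\frac{h_s(t-1)-2h_s(t)+h_s(t+1)}{2(n-1)}.$$
The values at $t=0$ and $t=n$ do not change, and $h_0(t)=\max\{0,t-d+1\}$. For $0<\theta\le1$ we have $2\cosh\theta-2\le2\theta^2$, so induction gives
$$h_s(t)\le\theta^{-1}\exp\Big(\theta(t-d+1)+\frac{s\theta^2}{n-1}\Big).$$
Take $\theta=8(\ln r)/r$ and $s\le(n-1)r^2/(64\ln r)$. The probability that $a$ has position at most $d-r/2$ is then at most $e/r^2<1/4$. Symmetrically, there is a start from which $a$ has position at least $d-r/2$ with probability below $1/4$. The two distributions are more than $1/2$ apart, so $t_{\rm mix}>s$.

(b) Let $k=\max\{1,\lfloor\min(n/2,\delta r^2)\rfloor\}$ for a small constant $\delta$, and let $w=\lfloor(r-1)/2\rfloor$. Take two chains $x_1\prec\dots\prec x_k$ and $y_1\prec\dots\prec y_k$, with $x_i\prec y_j$ and $y_i\prec x_j$ whenever $j-i>w$. Put the other $n-2k$ elements in a chain above these. The range is at most $2w+1\le r$. Linear extensions correspond to $\pm1$ walks $Z_0,\dots,Z_{2k}$ from 0 to 0 with $\max_t|Z_t|\le w+1$. Let $f=\sum_tZ_t$.

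For a uniform walk from 0 to 0 without this constraint, $Ef^2=k^2(2k+1)/3$ and $Ef^4=O(k^6)$. By the reflection principle, the constraint fails with probability at most $2\exp(-r^2/(8k))$. Under the constraint $f$ still has mean zero, so the Cauchy–Schwarz inequality gives $\operatorname{Var}f\ge k^3/3$ when $k\le\delta r^2$ and $\delta$ is small. This also holds for $k=1$, when the constraint is vacuous. Finally $\mathcal E(f)\le2k/(n-1)$, so $t_{\rm rel}\ge(n-1)k^2/6$. □

From now on $P$ has range at most $r$, where $r\ge1$.

## 3. The bounding chain with one hole

For $S\subseteq[n]$, let SAMPLE$(S)$ denote the algorithm of [11]. It returns a uniform linear extension of $S$ in expected time $O(|S|^3\ln(2|S|))$. Let $p_S(a)$ be the probability that this extension begins with $a$, and set
$$w_S(a)=|S|\,p_S(a).$$
Both are zero unless $a$ is a minimal element of $S$.

Suppose $N=|S|\ge2$ and $m$ is maximal in $S$. Replace $m$ by a symbol $\circ$, the *hole*, that is incomparable with everything. A *bounding state* $R$ is a linear extension of the resulting order. It *bounds* a linear extension $X$ of $S$ if every $a\ne m$ occurs in $X$ no later than in $R$. Two consequences are immediate:

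* if $R(1)\ne\circ$, then $X(1)=R(1)$;
* if $R(N)=\circ$, then $X$ is $R$ with $m$ in place of the hole.

We use the coupling of [11, Theorem 3], except that the hole is never removed.

> **Coupled step** with $i\in[N-1]$ and $c'\in\{0,1\}$
>
> 1. **If** $X(i)=R(i+1)$ set $c\leftarrow1-c'$, **else** set $c\leftarrow c'$
> 2. **Set** $R\leftarrow\tau_i^{c'}R$ and $X\leftarrow\tau_i^cX$

When $(i,c')$ is uniform and independent of the past, both $R$ and $X$ take a KK step. We include the short verification of the bounding property.

**Lemma 3.** *If $R$ bounds $X$ before a coupled step, then it does so afterward.*

**Proof.** Let $u=R(i)$ and $z=R(i+1)$ before the step. Only the sets of first $i$ entries can change. So it suffices to show that the new $R(i)$, if it is not the hole, is among the first $i$ entries of the new $X$. This is clear if it is among the first $i-1$ entries of $X$, so assume it is not.

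Suppose the new $R(i)$ is $u$. Then $X(i)=u$ and $c=c'$. If $c'=0$ nothing moves. If $c'=1$, the move in $R$ was blocked, so $u\prec z$. This forces $X(i+1)=z$, and the move in $X$ is blocked too.

Suppose the new $R(i)$ is $z$, so that $c'=1$ and $u\not\prec z$. If $X(i)=z$, then $c=0$ and $z$ stays. Otherwise $X(i+1)=z$ and $c=1$. Every element below $z$ is among the first $i-1$ entries of $R$, and hence of $X$. So $z$ moves to position $i$ in $X$. □

Since the chain on bounding states is reversible, we can prescribe its present state and simulate its past, as in dominated CFTP [16].

> **INSERT**$(R_0)$
>
> 1. **Set** $s\leftarrow0$
> 2. **While** $R_{-s}(N)\ne\circ$: increase $s$ by one, choose $(i_s,c'_s)$ uniformly, and set $R_{-s}\leftarrow\tau_{i_s}^{c'_s}R_{-s+1}$
> 3. **Let** $X$ be $R_{-s}$ with $m$ in place of the hole
> 4. **Apply** coupled steps to $(R_{-s},X)$ using $(i_s,c'_s),\dots,(i_1,c'_1)$ in this order, and return $X$

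**Theorem 4.** *For every input, INSERT takes expected time $O(N^3)$ and its output is bounded by $R_0$. If $R_0$ is a uniform bounding state, the output is a uniform linear extension of $S$.*

**Proof.** The hole moves to each neighboring position with probability $1/(2(N-1))$, so it reaches $N$ in at most $N(N-1)^2$ steps on average. Each $\tau_i^{c'}$ is an involution. Line 4 therefore retraces the bounding states and ends at $R_0$, and Lemma 3 applies.

Now let $R_0$ be uniform. Fix $T$ and continue the backward simulation to time $-T$. Given the $T$ random choices, $R_{-T}$ is the image of $R_0$ under a bijection. So $R_{-T}$ is uniform and independent of these choices. Form $X_{-T}$ by deleting the hole from $R_{-T}$ and appending $m$. It is bounded by $R_{-T}$, and the coupled steps take it through $T$ steps of the KK chain. Thus the law of $X_0$ tends to uniform as $T\to\infty$.

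If the algorithm stops with $s\le T$, then $X_{-s}$ is the unique state bounded by $R_{-s}$, and so $X_0$ is the output. The probability of this event tends to 1. □

**Corollary 5.** *Let $T\ne S$ be a nonempty ideal of $S$, and $N=|S|$. Then*
$$w_S=w_T+|S\setminus T|\,q_{S,T},\tag{2}$$
*where $q_{S,T}$ is a probability distribution that can be sampled exactly in expected time $O(N^3\ln N)$.*

**Proof.** First let $T=S\setminus\{m\}$. A uniform bounding state is a uniform linear extension of $T$ with a hole put in an independent uniform position. With probability $(N-1)/N$ the hole is not first, and then the output of INSERT begins with a draw from $p_T$. Define $q_{S,T}$ as the law of the first entry of the output when the hole is first. Theorem 4 gives (2). A draw costs one call to SAMPLE and one to INSERT.

In general, add the $k$ elements of $S\setminus T$ in increasing order of label, giving $T=T_0\subset\dots\subset T_k=S$. Each is maximal when it is added. Take $q_{S,T}$ to be $q_{T_j,T_{j-1}}$ with $j$ uniform on $[k]$. □

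The inequality $w_S\ge w_T$ is a variant of Fishburn's inequality [7], and stationary couplings have been used to compare prefixes of linear extensions by Virtanen [21]. What matters here is that the difference can be sampled. One consequence is that the first entry of an extension is cheaper to obtain than the whole.

**Lemma 6.** *Let $N=|S|\ge1$.*

(a) *If $T$ is a nonempty ideal of $S$ with $|T|+r\le N$, then $p_S(T)\ge|T|/(|T|+r)$.*

(b) *An exact draw from $p_S$ can be made in expected time $O(rN^2\ln(2N))$.*

**Proof.** Let $V$ be the set of the first $|T|+r$ entries of a uniform linear extension of $S$. Given $V$, these entries form a uniform linear extension of $V$. By Lemma 1, $T\subset V$, so (2) gives
$$p_S=\frac{|T|}{|T|+r}\,p_T+\frac r{|T|+r}\,E\,q_{V,T}.\tag{3}$$
This proves (a).

For (b), use SAMPLE if $N\le4r$. Otherwise let $T$ consist of the $\lfloor N/2\rfloor$ smallest labels in $S$, and sample the mixture (3). The first component is a recursive call. For the second, obtain $V$ from SAMPLE$(S)$ and use Corollary 5. This has probability $O(r/N)$ and expected cost $O(N^3\ln N)$. Summing over the levels of the recursion gives the bound. □

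## 4. Distant cuts

Let $e(S)$ be the number of linear extensions of $S$, and let $v(S)=e(S)/|S|!$. This is the volume of the order polytope
$$\mathcal O(S)=\{x\in[0,1]^S:x_a\le x_b\text{ whenever }a\prec b\}.$$
For $a$ minimal in $S$ we have $w_S(a)=v(S\setminus\{a\})/v(S)$. Bounded range gives a converse to $w_S\ge w_T$.

**Lemma 7.** *If $T\neq S$ is an ideal of $S$ with $|T|>r$, and $a$ is minimal in $T$, then*
$$\frac{|T|-r}{|S|}\le\frac{w_T(a)}{w_S(a)}\le1.$$

**Proof.** The upper bound is (2). For the lower bound, let $\mathbf P_T$ be the uniform distribution on $\mathcal O(T)$. Dropping the constraints that involve $a$ shows that
$$\mathbf P_T(x_a\le\delta)\le\delta\,w_T(a).$$
The ratio of the two sides tends to 1 as $\delta\to0$, and the same is true for $S$.

Draw $x$ from $\mathbf P_S$ and condition on the coordinates outside $T$. Let $\theta$ be the smallest of them. The other coordinates are uniform on a set of the form
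$$\{y\in\mathcal O(T):y_b\le u_b\text{ for all }b\in T\},$$
with every $u_b\ge\theta$. This set is closed under coordinatewise maximum and minimum. So any two decreasing events are positively correlated, by the FKG inequality [8] applied to grid approximations as in [20].

Apply this to the events $\{y_a\le\delta\}$ and $\{\max_by_b\le\theta\}$. Given the second, $y/\theta$ is uniform on $\mathcal O(T)$. Hence the probability of the first is at most $\mathbf P_T(x_a\le\delta/\theta)\le\delta w_T(a)/\theta$. Averaging and letting $\delta\to0$ gives
$$w_S(a)\le w_T(a)\,E[1/\theta].$$

By Lemma 1, the $|T|-r$ smallest coordinates of $x$ all belong to $T$. So $\theta$ is at least the $j$th smallest coordinate, where $j=|T|-r+1$. The sorted coordinates are distributed as the order statistics of $|S|$ independent uniforms, and the reciprocal of the $j$th has mean $|S|/(j-1)$. □

Call the set of the first $t$ entries of a linear extension its *cut* at $t$. Put
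$$b=33r^2.$$
Suppose $r\le t\le n-b-r$, and let $I$ and $U$ be ideals of sizes $t$ and $t+b$. With $A=[t+r]$ and $B=[t+b-r]$, Lemma 1 gives $I\subset A\subset B\subset U$. There are $e(U\setminus I)$ ways to pass from the cut $I$ to the cut $U$. The ratio
$$\kappa(I,U)=\frac{v(U\setminus I)\,v(B\setminus A)}{v(U\setminus A)\,v(B\setminus I)}\tag{4}$$
measures how far this count is from a function of $I$ times a function of $U$.

**Theorem 8.** *For all such $I$ and $U$, $15/16\le\kappa(I,U)\le1$.*

**Proof.** Let $a_1,\dots,a_r$ be any linear extension of $A\setminus I$, and put $J_k=I\cup\{a_1,\dots,a_{k-1}\}$. Telescoping gives
$$\kappa(I,U)=\prod_{k=1}^r\frac{w_{B\setminus J_k}(a_k)}{w_{U\setminus J_k}(a_k)}.\tag{5}$$
Here $|U\setminus B|=r$ and $|U\setminus J_k|\ge b-r\ge32r^2$. By Lemma 7, each factor lies between $1-2r/(32r^2)$ and 1. □

We do not compute $\kappa$. Instead we flip a coin with this bias, through a sequence of Bernoulli races [5].

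> **COIN**$(I,U)$
>
> 1. **Set** $J\leftarrow I$
> 2. **While** $J\ne A$, let $S=U\setminus J$ and $T=B\setminus J$, and do one of the following:
>    * **With probability** $|T|/|S|$, draw $a$ from $p_T$, and if $a\in A$ add it to $J$
>    * **Otherwise** draw $a$ from $q_{S,T}$, and if $a\in A$ return 0
> 3. **Return** 1

**Lemma 9.** *COIN returns 1 with probability $\kappa(I,U)$, and takes expected time $O(r^6\ln^2(2r))$.*

**Proof.** By (2), the element drawn in one pass through the loop has law $p_S$. In particular it is minimal in $S$, so $J$ remains an ideal. Let $D=A\setminus J$. Passes are repeated with the same $J$ until an element of $D$ is drawn. The probability that this ends with a given minimal $a\in D$ being added is
$$\frac{w_T(a)/|S|}{p_S(D)}=\frac{p_S(a)}{p_S(D)}\cdot\frac{w_T(a)}{w_S(a)}.$$
Multiply along a linear extension of $A\setminus I$. By (5), the second factors have product $\kappa(I,U)$, whichever extension is used. The products of the first factors sum to 1 over all extensions. This proves the first claim.

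By Lemma 6(a), $p_S(D)\ge|D|/(|D|+r)$. The expected number of passes is therefore at most $\sum_{j=1}^r(1+r/j)=O(r\ln(2r))$. The first branch has expected cost $O(rb^2\ln b)$ by Lemma 6(b). The second has probability $O(r/b)$, and expected cost $O(b^3\ln b)$ by Corollary 5. So a pass costs $O(r^5\ln(2r))$ on average. □

We also use the following Bernoulli factory.

**Lemma 10** (Huber [13, Theorem 1]). *Given $C>1$, $\eta>0$ and independent flips of a coin of unknown bias $p$ with $Cp\le1-\eta$, a coin of bias $Cp$ can be simulated using at most $9.5C/\eta$ flips on average.*

Take $C=8$ and $\eta=1/2$. By Theorem 8 and Lemma 9, an event of probability $8(1-\kappa(I,U))$ can be simulated in expected time $O(r^6\ln^2(2r))$.

## 5. Local coupling from the past

Suppose $M=\lfloor n/b\rfloor\ge2$. For $0<j<M$, let $I_j$ be the cut at $jb$ of a uniform linear extension, and set $A_j=[jb+r]$ and $B_j=[jb-r]$. At the ends, set $I_0=A_0=\emptyset$ and $I_M=B_M=[n]$.

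Given the cuts, the *segments* $I_{j+1}\setminus I_j$ are ordered independently and uniformly. Each has fewer than $2b$ elements. Any ideals of the right sizes are nested by Lemma 1. So $(I_1,\dots,I_{M-1})$ ranges over a full product set, with probability proportional to $\prod_jv(I_{j+1}\setminus I_j)$.

Define $\kappa_j$ by (4) with $A=A_j$ and $B=B_{j+1}$. Then $\kappa_0$ and $\kappa_{M-1}$ are identically 1, and Section 4 applies to the others. By (4), the law of the cuts is proportional to
$$\prod_{j=1}^{M-1}\nu_j(I_j)\prod_{j=0}^{M-1}\kappa_j(I_j,I_{j+1}),\qquad\text{where }\ \nu_j(I)\propto v(I\setminus A_{j-1})\,v(B_{j+1}\setminus I).\tag{6}$$
To draw from the distribution $\nu_j$, run SAMPLE$(B_{j+1}\setminus A_{j-1})$ and add its entries to $A_{j-1}$, in order, until the size is $jb$.

Consider the Gibbs sampler for (6) that at time $s$ updates all sites $j\equiv s\pmod2$. The following procedure returns the value given to site $j$ at time $s\le0$. It consults the past only when it must, and every value computed is stored.

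> **VALUE**$(j,s)$
>
> 1. **If** $j\in\{0,M\}$ return $I_j$. **If** this value is already stored, return it
> 2. **Draw** $I$ from $\nu_j$
> 3. **With probability** $1/8$, let $L\leftarrow$ VALUE$(j-1,s-1)$, and with probability $8(1-\kappa_{j-1}(L,I))$ go back to line 2
> 4. **With probability** $1/8$, let $U\leftarrow$ VALUE$(j+1,s-1)$, and with probability $8(1-\kappa_j(I,U))$ go back to line 2
> 5. **Store** and return $I$

This backward exploration is a standard device for weakly dependent fields; see [10,18]. Bernoulli factories were used for local perfect sampling in [2].

**Theorem 11.** *Let $P$ have range at most a given $r\ge1$, and let the identity be a linear extension. Any $\ell$ consecutive positions of a uniform linear extension can be sampled exactly in expected time $O((\ell+r^2)r^4\ln^2(2r))$. A whole extension can be sampled exactly in expected time $O(nr^4\ln^2(2r))$.*

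**Proof.** If $n<2b$, then SAMPLE$([n])$ meets both bounds. Otherwise the requested positions meet $O(1+\ell/b)$ segments. For each cut bordering one of them, take VALUE$(j,0)$ if $j$ is even and VALUE$(j,-1)$ if $j$ is odd. Then apply SAMPLE to each of these segments.

*Termination.* Give each pair $(j,s)$ its own independent stream of random variates. With probability $(7/8)^2$, its first proposal is returned without any recursive call. This event depends only on its own stream. Otherwise it calls at most two distinct pairs, both at time $s-1$. Since $2(1-(7/8)^2)<1/2$, the expected number of pairs reached at depth $k$ from one initial call is at most $2^{-k}$. So the recursion ends with probability 1, after evaluating at most two pairs on average.

*Correctness.* Given the neighboring values $L$ and $U$, a proposal $I$ passes lines 3 and 4 with probability $\kappa_{j-1}(L,I)\kappa_j(I,U)$. Thus the value returned has the conditional law of site $j$ under (6).

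Start the Gibbs sampler at time $-T$ from an independent state with law (6), and drive it by the same streams. Its state at time 0 has law (6). It agrees with the algorithm at all requested sites unless the recursion reaches time $-T$, and the probability of that tends to 0. So the cuts produced have exactly the right joint law, and hence so do the ordered segments.

*Running time.* By Theorem 8, a proposal is accepted with probability at least $(15/16)^2$. A draw from $\nu_j$ has expected cost $O(b^3\ln b)$. By Lemmas 9 and 10, evaluating one pair therefore has expected cost $O(r^6\ln^2(2r))$ apart from recursive calls, whatever the neighboring values are. Those values are independent of the pair's own stream. Whether the pair can be reached in the branching process above depends only on streams at later times. So each cut has expected cost $O(r^6\ln^2(2r))$.

A cut is stored as the $r$ elements of $I_j\setminus B_j$, and ordering a segment costs $O(b^3\ln b)$ on average. Multiplying by $O(1+\ell/b)$ gives the first bound. Taking $\ell=n\ge2b$ gives the second. □

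**Remark 12.** For sampling a whole extension, $r$ need not be supplied. If $x<y$ are incomparable, every label between them is incomparable with one of them, so $y-x<2r$. Double $k$ until all pairs with $k\le y-x<2k$ are comparable. By transitivity, all pairs with $y-x\ge k$ are then comparable, so the range is found with $O(nr)$ comparisons. With the true range $r\ge1$, Theorem 2(a) bounds the expected running time by $O((t_{\rm mix}^2/n)\ln^4(2r))$. This is $n^{1+o(1)}$ whenever $t_{\rm mix}$ is.

The same decomposition localizes the approximate sampler of Wang [22, Corollary 1.3]. On an $N$ element order, that sampler comes within total variation distance $\varepsilon$ of uniform in $O(N^2\ln(N/\varepsilon))$ steps.

**Corollary 13.** *Under the assumptions of Theorem 11, and for $0<\varepsilon\le1/4$, a sample within total variation distance $\varepsilon$ of uniform can be drawn in time $O(nr^2\ln^2(n/\varepsilon))$.*

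**Proof.** If $n<2b$, use Wang's sampler directly. Otherwise start the Gibbs sampler from $I_j=[jb]$. By the proof of Theorem 11, after $T$ time steps its distance from (6) is $O(M2^{-T})$. This is at most $\varepsilon/2$ for some $T=O(\ln(n/\varepsilon))$.

Site $j$ can be updated by drawing a uniform linear extension of $I_{j+1}\setminus I_{j-1}$, which has fewer than $3b$ elements. Use Wang's sampler for these updates and for ordering the final segments, each with error $\varepsilon/(2M(T+1))$. There are at most $M(T+1)$ calls, each costing $O(b^2\ln(n/\varepsilon))$. □

By Theorem 2(a), this running time is at most $t_{\rm mix}$, up to logarithmic factors, on every order of range exactly $r$. Finally, (6) supplies the upper bound that matches Theorem 2(b).

**Theorem 14.** *If $P$ has range at most $r$ and is not a chain, then $t_{\rm rel}=O(n\min\{n^2,r^4\})$.*

**Proof.** Since $t_{\rm rel}=O(n^3)$ always holds, assume $n\ge2b$. For an interval $W$ of at most $3b$ positions, let $\operatorname{Var}_W$ denote variance conditional on the entries outside $W$. Applying (1) and the bound $O(|W|^3)$ to the elements occupying $W$ gives
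$$E\operatorname{Var}_Wf\le O(b^2)\sum_{i:\,i,i+1\in W}E(\nabla_if)^2.\tag{7}$$

Let $g=E[f\mid I_1,\dots,I_{M-1}]$. The segments are independent given the cuts. So by the Efron–Stein inequality, $\operatorname{Var}f-\operatorname{Var}g$ is at most the sum of $E\operatorname{Var}_Wf$ over the intervals $W$ occupied by the segments.

By Theorem 8, every conditional law of site $j$ is at least $(15/16)^2\nu_j$. Any two of them are therefore within total variation distance $1/8$. Each site has at most two neighbors, so by path coupling the random scan Gibbs sampler contracts expected Hamming distance by the factor $1-3/(4(M-1))$. Such a contraction bounds the spectral gap [17, Theorem 13.1], and hence
$$\operatorname{Var}g\le\frac43\sum_{j=1}^{M-1}E\operatorname{Var}(g\mid I_k,\ k\ne j).$$

Let $W_j$ be the interval occupied by the two segments next to cut $j$, and let $E_j$ be expectation conditional on the entries outside $W_j$. Given the other cuts, those entries are independent of $I_j$. So $g-E[g\mid I_k,\ k\ne j]$ is the conditional expectation of $f-E_jf$ given all the cuts. By Jensen's inequality, the $j$th term above is at most $E\operatorname{Var}_{W_j}f$.

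Each position lies in at most three of the intervals used. Summing (7) gives $\operatorname{Var}f=O(nb^2)\,\mathcal E(f)$. □

## 6. Conclusions

The holes in the bounding chain move without regard to the partial order, which prevents early coalescence. The same property makes the position of a single hole uniform and independent of the remaining extension. That gives the exact mixture (2), and from it a coin for the dependence between two cuts.

The exponent 2 in the spacing $b=33r^2$ cannot be lowered. If Theorem 8 held with spacing $o(r^2)$, the proof of Theorem 14 would contradict Theorem 2(b).

Up to the factor $\ln^2(2r)$, our perfect sampler matches the slowest KK chain of range at most $r\le\sqrt n$. We have not shown that it matches the mixing time of each individual order. By Theorem 2(a), that would follow, up to logarithms, from a perfect sampler with the running time of Corollary 13. It would also be useful to allow a few elements of large range, since a single such element removes the benefit of the present method.

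## References

[1] M. Aires, S.H. Chan, I. Pak, G. Panova, Breaking the infinite barrier in the 1/3–2/3 conjecture, arXiv:2609.30888, 2026.

[2] K. Anand, A. Göbel, M. Pappik, W. Perkins, Perfect sampling for hard spheres from strong spatial mixing, in: APPROX/RANDOM, 2023.

[3] G.R. Brightwell, Linear extensions of infinite posets, Discrete Math. 70 (1988) 113–136.

[4] R. Bubley, M. Dyer, Faster random generation of linear extensions, Discrete Math. 201 (1999) 81–88.

[5] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh, Bernoulli factories and black-box reductions in mechanism design, in: Proceedings of the 49th Symposium on the Theory of Computing, 2017.

[6] E. Eiben, R. Ganian, K. Kangas, S. Ordyniak, Counting linear extensions: parameterizations by treewidth, Algorithmica 81 (2019) 1657–1683.

[7] P.C. Fishburn, A correlational inequality for linear extensions of a poset, Order 1 (1984) 127–137.

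[8] C.M. Fortuin, P.W. Kasteleyn, J. Ginibre, Correlation inequalities on some partially ordered sets, Comm. Math. Phys. 22 (1971) 89–103.

[9] A. Göbel, J. Liu, P. Manurangsi, M. Pappik, Perfect sampling from rapidly mixing Markov chains, arXiv:2410.00882, 2024.

[10] O. Häggström, J.E. Steif, Propp–Wilson algorithms and finitary codings for high noise Markov random fields, Combin. Probab. Comput. 9 (2000) 425–439.

[11] M. Huber, Fast perfect sampling from linear extensions, Discrete Math. 306 (2006) 420–428.

[12] M. Huber, Near-linear time simulation of linear extensions of a height-2 poset with bounded interaction, Chicago J. Theoret. Comput. Sci. (2014).

[13] M. Huber, Nearly optimal Bernoulli factories for linear functions, Combin. Probab. Comput. 25 (2016) 577–591.

[14] M. Huber, Generating uniform linear extensions using few random bits, arXiv:2506.14725, 2025.

[15] A. Karzanov, L. Khachiyan, On the conductance of order Markov chains, Order 8 (1991) 7–15.

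[16] W.S. Kendall, J. Møller, Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes, Adv. Appl. Probab. 32 (2000) 844–865.

[17] D.A. Levin, Y. Peres, Markov Chains and Mixing Times, second ed., American Mathematical Society, 2017.

[18] H. Liu, C. Wang, Y. Yin, Local Gibbs sampling beyond local uniformity, preprint, 2025.

[19] J.G. Propp, D.B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, Random Structures Algorithms 9 (1996) 223–252.

[20] L.A. Shepp, The XYZ conjecture and the FKG inequality, Ann. Probab. 10 (1982) 824–827.

[21] J.T. Virtanen, An inclusion coupling of prefix laws and the Chan–Pak rank inequality for all finite posets, arXiv:2610.25227, 2026.

[22] H. Wang, Optimal mixing of random-to-random shuffling on linear extensions, arXiv:2611.19829, 2026.

[23] D.B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, Ann. Appl. Probab. 14 (2004) 274–325.
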